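\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,parskip}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bM}{\hat{\beta}^{M}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the most favorable random design for sparse linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $k/p\to0$ and $k\log(p/k)/n\to0$, the minimax risk of $k$-sparse linear regression with i.i.d.\ standard Gaussian covariates is $(2+o(1))\sigma^2k\log(p/k)/n$, the same as for an orthogonal design. We ask whether another covariate distribution with the same covariance can do better. We show that the Gaussian distribution is asymptotically optimal if and only if $\log(n/k)=o(\log(p/k))$. More precisely, if $\log(n/k)/\log(p/k)\to\alpha$, the best constant over all isotropic distributions is $2\kappa(\alpha)$, where $\kappa(\alpha)$ is the value of an extremal problem for Poisson sums. This constant is below $2$ for every $\alpha>0$, and it lies between $1.02$ and $2e^{-\gamma}\approx1.123$ for $\alpha\ge1$. We also find the sharp minimax risk of every design with i.i.d.\ standardized entries of bounded density, with no moment assumption beyond the variance.
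\end{abstract}

\section{Sparse linear regression and the choice of design}

Suppose that we observe
\begin{equation}\label{model}
y_i=x_i^T\beta+z_i,\qquad i=1,\dots,n.
\end{equation}
The covariates $x_i\in\R^p$ are the rows of the design matrix $X$, the errors $z_i$ are i.i.d.\ $\cN(0,\sigma^2)$ and independent of $X$, and $\beta$ belongs to $\Theta_k:=\{\beta\in\R^p:\|\beta\|_0\le k\}$. The minimax risk
\[
\inf_{\hat\beta}\sup_{\beta\in\Theta_k}\E_\beta\|\hat\beta-\beta\|_2^2
\]
depends on the design, and our notation records this dependence.
\begin{itemize}
\item Fixed design: we write $R_F(X)$ when $X$ is deterministic.
\item Random design: we write $R_R(P)$ when $x_1,\dots,x_n$ are i.i.d.\ with law $P$, and the expectation is over both $X$ and $z$.
\end{itemize}
Throughout the paper,
\[
L:=\log\frac pk,\qquad \ell:=\log\frac{n}{kL},\qquad \alpha_n:=\frac{\ell}{L},\qquad r_n:=\frac{2\sigma^2kL}{n},
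\]
and limits in $n$ are taken in the regime
\begin{equation}\label{regime}
k/p\to0,\qquad k\log(p/k)/n\to0 .
\end{equation}
Equivalently, $L\to\infty$ and $\ell\to\infty$. The sparsity $k$ may stay bounded. Note that $\alpha_n=\log(n/k)/\log(p/k)+o(1)$ and $n\alpha_n\to\infty$.

Guo, Ghosh, Weng and Maleki \cite{guo} proved that $R_R(\cN(0,I_p))\sim r_n$ under \eqref{regime}. We study how small $R_R(P)$ can be when $P$ ranges over all distributions with $\E x_ix_i^T=I_p$.

\section{Dependence of the minimax risk on the design}

Three lines of earlier work bear on this question.

\subsection{Sharp constants for orthogonal and Gaussian designs}

If $X^TX=nI_p$, then \eqref{model} is the sparse sequence model and $R_F(X)\sim r_n$ \cite{donoho}. Su and Cand\`es \cite{su} obtained the same constant, in probability, for the Gaussian design. The result in expectation is the following.

\begin{theorem}[\cite{guo}]\label{thm:guo}
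Under \eqref{regime}, $R_R(\cN(0,I_p))=(1+o(1))r_n$.
\end{theorem}

A refinement that accounts for the signal-to-noise ratio appears in \cite{ghosh}. Since the Gaussian design already matches the orthogonal one, Theorem \ref{thm:guo} suggests that the constant $2$ cannot be improved.

\subsection{Lower bounds for all fixed designs}

Cand\`es and Davenport \cite{candes} proved that every matrix with $\|X\|_F^2\le np$ satisfies $R_F(X)\ge C\sigma^2kL/n$, where asymptotically one may take $C=1/128$. Venkataramanan and Johnson \cite{venk} improved $C$ by a constant factor through a strong converse argument. These bounds show that the choice of matrix cannot improve the rate, but they are too coarse to compare leading constants.

\subsection{Comparison of random designs}

Without sparsity, the Gaussian distribution is essentially the most favorable one.

\begin{theorem}[Corollary 1 and equation (17) in \cite{mourtada}]\label{thm:mourtada}
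Let $k=p\le n-2$. Every $P$ with $\E x_ix_i^T=I_p$ satisfies $R_R(P)\ge\sigma^2p/(n-p+1)$, while $R_R(\cN(0,I_p))=\sigma^2p/(n-p-1)$.
\end{theorem}

In particular, no such $P$ beats the risk $\sigma^2p/n$ of an orthogonal design. Under sparsity, the comparisons we know of concern support recovery. Wang, Wainwright and Ramchandran \cite{wang} showed by entropy bounds that very sparse matrices can require many more samples than Gaussian ones. Reeves and Gastpar \cite{reeves} showed that matrices with i.i.d.\ entries can be strictly suboptimal for approximate recovery under linear sparsity. Giving unequal power to the columns is also a standard device in sparse superposition codes \cite{joseph}. In the last two works, the gain comes from leaving the i.i.d.\ model. To our knowledge, it has not been determined whether Theorem \ref{thm:mourtada} has a sparse counterpart.

\section{Main results}

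Our first result identifies the feature of the design that sets the constant.

\begin{definition}
The capped energy of $v\in\R^n$ at level $t>0$ is
\begin{equation}\label{capped}
\Lambda(v,t):=\sum_{i=1}^n\min\Big(\frac{v_i^2}{nt},\,\alpha_n\Big).
\end{equation}
For a law $Q$ on $\R$, let $v$ have i.i.d.\ entries with law $Q$, and set
\[
K_n(Q):=\sup_{t>0}\frac{\PP(\Lambda(v,t)\le1)}{t}.
\]
\end{definition}

For $B\ge1$, let $\cQ_B$ be the set of laws on $\R$ with mean zero, variance one and a density bounded by $B$. Some anti-concentration is necessary: if $Q$ has an atom, two columns coincide with positive probability and the minimax risk is infinite.

\begin{theorem}\label{thm:iid}
Fix $B\ge1$ and assume \eqref{regime}. For every sequence $Q_n\in\cQ_B$,
\[
R_R(Q_n^{\otimes p})=\big(2K_n(Q_n)+o(1)\big)\frac{\sigma^2k\log(p/k)}{n}.
\]
\end{theorem}

The formula can be read as follows. Consider a coefficient with $\beta_j^2=2\sigma^2L/(nt)$. Locating it takes $L$ nats, and observation $i$ supplies $\min(\beta_j^2X_{ij}^2/(2\sigma^2),\ell)$ nats. The cap appears because a very large entry reveals little more than its position. So the coefficient is missed when $\Lambda(X_j,t)<1$, where $X_j$ is the $j$th column. The least favorable $t$ has to be chosen before $X_j$ is drawn. If the capped energy fluctuates, no single $t$ puts every column at its threshold, and the risk can fall below $r_n$.

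To state how far it can fall, we introduce a limiting form of \eqref{capped}.

\begin{definition}
Let $d>0$, and let $\nu$ be a finite measure on $(0,\infty)$ such that $M(d,\nu):=d+\int u\,\nu(du)$ is finite. Let $\Pi$ be a Poisson process with intensity $\nu$. For $\alpha\in[0,\infty]$, define
\[
\Lambda_\alpha(t):=\frac dt+\sum_{u\in\Pi}\min\Big(\frac ut,\alpha\Big),\qquad
K_\alpha(d,\nu):=\sup_{t>0}\frac{\PP(\Lambda_\alpha(t)\le1)}{t},
\]
and
\begin{equation}\label{kappa}
\kappa(\alpha):=\inf_{d,\nu}M(d,\nu)K_\alpha(d,\nu).
\end{equation}
\end{definition}

The product in \eqref{kappa} is unchanged when $d$ and the points of $\Pi$ are multiplied by a common factor. We may therefore normalize either $M$ or $K_\alpha$ to be one.

\begin{theorem}\label{thm:best}
Assume \eqref{regime} and $\log(n/k)/\log(p/k)\to\alpha\in[0,\infty]$. Then
\[
\inf_{P:\ \E\|x_i\|_2^2\le p}R_R(P)=\big(2\kappa(\alpha)+o(1)\big)\frac{\sigma^2k\log(p/k)}{n}.
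\]
The same holds when the infimum is restricted to laws whose coordinates are i.i.d.\ and symmetric with variance one.
\end{theorem}

\begin{theorem}\label{thm:kappa}
The function $\kappa$ has the following properties.
\begin{itemize}
\item[(i)] It is nonincreasing, it is constant on $[1,\infty]$, and $\kappa(0)=1$.
\item[(ii)] $1-\kappa(\alpha)=(1+o(1))\sqrt{\alpha\log(1/\alpha)}$ as $\alpha\downarrow0$. Hence $\kappa(\alpha)<1$ for all $\alpha>0$.
\item[(iii)] $0.51\le\kappa(1)<e^{-\gamma}=0.5614\ldots$, where $\gamma$ is Euler's constant.
\end{itemize}
\end{theorem}

We record four consequences. The last three are checked in Section \ref{sec:conseq}.
\begin{itemize}
\item[(a)] The Gaussian law is asymptotically the most favorable isotropic law if and only if $\alpha=0$. It is never so under the polynomial scaling $k=n^a$, $p=n^b$ with $0\le a<\min(1,b)$, because there $\alpha=(1-a)/(b-a)$.
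\item[(b)] Theorem \ref{thm:guo} extends to i.i.d.\ entries with any fixed law $Q\in\cQ_B$.
\item[(c)] Let the entries be i.i.d.\ copies of $(g+\sqrt n\,\xi)/\sqrt2$. Here $g\sim\cN(0,1)$, and the independent variable $\xi$ equals $\pm1$ with probability $1/(2n)$ each and $0$ otherwise. Then the constant $2$ is replaced by $4/e\approx1.47$ if $\alpha\ge1/2$, and by $4$ if $\alpha=0$.
\item[(d)] Every deterministic $X$ with $\|X\|_F^2\le np$ has $R_F(X)\ge(1-o(1))r_n$. Thus, for $\alpha>0$, i.i.d.\ sampling can beat every fixed design with the same energy budget, including orthogonal ones.
\end{itemize}

The methods used for the Gaussian design do not give these results, for two reasons.
\begin{itemize}
\item The lower bound must allow arbitrary dependence between columns. Fano's inequality shows that columns of low capped energy cannot \emph{all} be found. We need to show that \emph{almost none} of them can be found, even when the other columns are easy to find.
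\item The upper bound must allow entries of size $\sqrt n$. These entries produce the gain, but they can also make distinct columns strongly correlated. The restricted eigenvalue event used for the Lasso in \cite{guo} then fails.
\end{itemize}

\section{Roadmap of the proofs of Theorems \ref{thm:iid} and \ref{thm:best}}

By scaling, we take $\sigma=1$ from now on, so that $r_n=2e^{-\ell}$. We write $[n]=\{1,\dots,n\}$, $e_j$ for the standard basis vectors, and $X_S$ for the submatrix with columns in $S$. For $A\subseteq[n]$, $\Lambda(v_A,t)$ is the sum \eqref{capped} restricted to $i\in A$. Theorem \ref{thm:kappa} is proved in Appendix \ref{app:kappa}, independently of the other results.

Both lower bounds come from the next proposition, which allows $X$ to have any distribution.

\begin{proposition}\label{prop:lower}
Assume \eqref{regime} and fix $\eps\in(0,1)$. Let $X$ be any random matrix independent of $z$. Let $G\subseteq[p]$ and $t_j\in[\eps,1/\eps]$, $j\in G$, be deterministic, with $|G|\ge\eps p$ and $\E\|X_j\|_2^2\le2n$ for $j\in G$. Then, uniformly over these choices,
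\[
\inf_{\hat\beta}\sup_{\beta\in\Theta_k}\E_\beta\|\hat\beta-\beta\|_2^2\ge r_n\bigg(\frac1{|G|}\sum_{j\in G}\frac{\PP(\Lambda(X_j,t_j)\le1-\eps)}{t_j}-o(1)\bigg).
\]
\end{proposition}

The proof is in Appendix \ref{app:lower}.

\subsection{Proof of Theorem \ref{thm:iid}}

We begin with some regularity properties of the capped energy. Put $t_0:=2^{-14}B^{-2}$ and $d_0:=2^{-8}B^{-2}$.

\begin{lemma}\label{lem:reg}
Let $v$ have i.i.d.\ entries with law $Q$. The following hold for large $n$, uniformly over $Q\in\cQ_B$.
\begin{itemize}
\item[(i)] If $|A|\ge n/2$ and $t\le t_0$, then $\PP(\Lambda(v_A,t)\le2)\le2^{-n/8}t/t_0$.
\item[(ii)] With probability $1-o(1)$, $\Lambda(v,t)-\Lambda(v,t')\ge d_0(1/t-1/t')$ for all $t_0\le t<t'$.
\item[(iii)] $1/2\le K_n(Q)\le1/t_0$, and the supremum defining $K_n(Q)$ can be restricted to $[t_0,3]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $n\alpha_n\to\infty$, an entry with $v_i^2>8t$ contributes at least $8/n$ to the sum. So $\Lambda(v_A,t)\le2$ forces $v_i^2\le8t$ for at least $n/4$ indices. As $\PP(v_i^2\le8t)\le(32B^2t)^{1/2}$, this has probability at most $2^n(32B^2t)^{n/8}=(t/(2t_0))^{n/8}$.

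(ii) Both $\PP(|v_i|>2)$ and $\PP(|v_i|\le1/(8B))$ are at most $1/4$, so $\E v_i^2\one\{|v_i|\le2\}\ge2d_0$. By Chebyshev's inequality, $n^{-1}\sum_iv_i^2\one\{|v_i|\le2\}\ge d_0$ with probability $1-o(1)$. For $t\ge t_0$ and large $n$, the terms of \eqref{capped} with $|v_i|\le2$ are not capped. The remaining terms are nonincreasing in $t$.

(iii) Let $W=\|v\|_2^2/n$. Since $\Lambda(v,t)\le W/t$, we have $\PP(W\le t)\le K_n(Q)t$. Therefore
\[
1=\E W\ge\int_0^\infty(1-K_n(Q)t)_+\,dt=\frac1{2K_n(Q)}.
\]
The other claims follow from (i) and the bound $\PP(\Lambda(v,t)\le1)/t\le1/t$.
\end{proof}

For the lower bound in Theorem \ref{thm:iid}, choose $t_n\in[t_0,3]$ that attains $K_n(Q_n)$ up to $o(1)$. Fix $\delta\in(0,1/6)$ and let $1/t_n'=1/t_n-\delta$, so that $t_n'\in[t_0,6]$. By Lemma \ref{lem:reg}(ii),
\[
\PP(\Lambda(X_j,t_n')\le1-d_0\delta)\ge\PP(\Lambda(X_j,t_n)\le1)-o(1).
\]
Proposition \ref{prop:lower}, with $G=[p]$, $t_j=t_n'$ and $\eps=\min(t_0,d_0\delta)$, gives $R_R(Q_n^{\otimes p})/r_n\ge K_n(Q_n)-\delta-o(1)$. Now let $\delta\downarrow0$.

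For the upper bound we construct an estimator. Testing coordinates on the residuals of a pilot fitted to a separate sample is an idea used in \cite{ndaoud}, and clipping a likelihood ratio goes back to Huber \cite{huber}. Here we clip both the covariate and the residual, at the level dictated by the cap $\ell$. Fix a small $\eta>0$ and set
\[
\tau:=\sqrt{2(1-\eta)\ell},\qquad\psi(u):=\max(-\tau,\min(u,\tau)),\qquad b_t:=\sqrt{2L/(nt)}.
\]
Let $\mathcal T:=\{t_0(1+\eta)^i:i=0,1,\dots\}\cap[t_0,3]$. Split the rows into batches $\cB_1,\cB_2,\cB_3$ of sizes $m$, $n-2m$ and $m$, where $m=\lfloor\eta n\rfloor$.
\begin{itemize}
\item Pilot: let $\bM$ minimize $\sum_{i\in\cB_1}(y_i-x_i^Tb)^2$ over $b\in\Theta_k$.
\item Screening: with $\tilde y_i=y_i-x_i^T\bM$, define for $b\in\R$
\begin{equation}\label{stat}
T_j(b):=\sum_{i\in\cB_2}\Big(\psi(bX_{ij})\psi(\tilde y_i)-\tfrac12\psi(bX_{ij})^2\Big).
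\end{equation}
Flag $j$ if $T_j(b)>(1+\eta)L$ for some $b\in\{\pm b_t:t\in\mathcal T\}$. Let $\hat S$ be the union of $\supp(\bM)$ and the flagged indices, provided this union has at most $3k$ elements. Otherwise let $\hat S=\supp(\bM)$.
\item Refitting: let $\hat\beta$ be the least squares estimator supported on $\hat S$, computed from $\cB_3$.
\end{itemize}
The estimator depends on the law of the entries only through $B$.

\begin{proposition}\label{prop:upper}
There is a constant $C_B$ such that, for every sufficiently small fixed $\eta$ and uniformly over designs with i.i.d.\ entries of law $Q\in\cQ_B$,
\[
\sup_{\beta\in\Theta_k}\E_\beta\|\hat\beta-\beta\|_2^2\le\big(K_n(Q)+C_B\sqrt\eta+o(1)\big)r_n.
\]
\end{proposition}

The proof is in Appendix \ref{app:upper}. Letting $\eta\downarrow0$ completes the proof of Theorem \ref{thm:iid}.

\subsection{Proof of Theorem \ref{thm:best}}

\emph{Upper bound.} Fix $(d,\nu)$ with $M(d,\nu)=1$, and let $\lambda$ be the total mass of $\nu$. For $n\ge\lambda$, let $Q_n$ be the law of
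\[
\sqrt d\,g+\xi\sqrt{nJ},
\]
where $g\sim\cN(0,1)$, $\xi$ is a uniform random sign, $J\sim(1-\lambda/n)\delta_0+\nu/n$, and the three are independent. This law is symmetric, has variance one, and has a density bounded by $d^{-1/2}$. We claim that
\begin{equation}\label{Klimit}
K_n(Q_n)\to K_\alpha(d,\nu).
\end{equation}
Let $t_n\to t>0$. In a column $v$, the number of entries with $J_i>0$ is Binomial$(n,\lambda/n)$. Their values $J_i$ converge in law to the points of $\Pi$, and these entries satisfy $v_i^2/n=J_i+o_P(1)$. The other entries contribute $d/t+o_P(1)$ to $\Lambda(v,t_n)$, by the law of large numbers and $n\alpha_n\to\infty$. Hence $\Lambda(v,t_n)$ converges in law to $\Lambda_\alpha(t)$.

By Lemma \ref{lem:reg}(iii) and the portmanteau theorem, all limit points of $K_n(Q_n)$ lie between $\sup_t\PP(\Lambda_\alpha(t)<1)/t$ and $K_\alpha(d,\nu)$. These two numbers are equal because $\Lambda_\alpha$ is strictly decreasing. This proves \eqref{Klimit}. Applying Theorem \ref{thm:iid} and taking the infimum over $(d,\nu)$ gives the upper bound.

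\emph{Lower bound.} Let $P$ satisfy $\E\|x_i\|_2^2\le p$, and fix $\eps\in(0,1/10)$. The set $G=\{j:\E X_{1j}^2\le1+\eps\}$ has at least $\eps p/2$ elements. Take $a=\alpha$ if $\alpha>0$, and any fixed $a>0$ if $\alpha=0$. Then
\begin{equation}\label{capcompare}
\min(u,\alpha_n)\le(1+o(1))\min(u,a)\quad\text{uniformly in }u\ge0.
\end{equation}
Extend the rows to an infinite i.i.d.\ sequence, and let $N\sim\mathrm{Poisson}((1+\eps)n)$ be independent of it. For $j\in G$, the nonzero values among $X_{ij}^2/n$, $i\le N$, form a Poisson process. Its intensity $\nu_j$ is finite, and $M(\eps,\nu_j)\le\eps+(1+\eps)^2\le1+4\eps$. By \eqref{kappa}, there is a $t_j>0$ such that
\begin{equation}\label{poissonized}
\frac1{t_j}\PP\bigg(\frac\eps{t_j}+\sum_{i\le N}\min\Big(\frac{X_{ij}^2}{nt_j},a\Big)\le1\bigg)\ge\frac{\kappa(a)}{1+5\eps}.
\end{equation}
The right side is at least $1/3$ by Theorem \ref{thm:kappa}, so $t_j\in[\eps,3]$. If $N\ge n$ and the event in \eqref{poissonized} occurs, then \eqref{capcompare} gives $\Lambda(X_j,t_j)\le1-\eps/4$ for large $n$. Since $\PP(N<n)\to0$, Proposition \ref{prop:lower} with $\eps/4$ in place of $\eps$ yields
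\[
R_R(P)\ge\Big(\frac{\kappa(a)}{1+5\eps}-o(1)\Big)r_n
\]
uniformly in $P$. Let $\eps\downarrow0$. If $\alpha=0$, also let $a\downarrow0$ and use Theorem \ref{thm:kappa}(ii). This proves Theorem \ref{thm:best}.

\subsection{Verification of (b)--(d)}\label{sec:conseq}

For a fixed $Q\in\cQ_B$ and $t_n\to t>0$, the law of large numbers gives $\Lambda(v,t_n)\to1/t$ in probability. The proof of \eqref{Klimit} then shows that $K_n(Q)\to1$, which is (b).

The law in (c) has $d=1/2$ and $\nu=\delta_{1/2}$, so $K_0(d,\nu)=2$. If $\alpha\ge1/2$, the probability $\PP(\Lambda_\alpha(t)\le1)$ equals $0$ for $t<1/2$, $1/e$ on $[1/2,1)$, and $2/e$ on $[1,3/2)$. Since $2/3<2/e$, we get $K_\alpha(d,\nu)=2/e$.

For (d), fix $\eps\in(0,1)$ and take $G=\{j:\|X_j\|_2^2\le(1+\eps)n\}$ and $t_j=1+2\eps$. Then $|G|\ge\eps p/2$ and $\Lambda(X_j,t_j)\le1-\eps/4$ on $G$. Apply Proposition \ref{prop:lower} and let $\eps\downarrow0$.

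\section{Conclusion}

We determined the smallest leading constant that i.i.d.\ covariates can achieve in sparse linear regression under \eqref{regime}. It depends only on the limit $\alpha$ of $\log(n/k)/\log(p/k)$, and it equals the Gaussian constant exactly when $\alpha=0$. Two questions remain open. We have no closed form for $\kappa(\alpha)$ when $\alpha>0$. Also, our estimator starts from best subset selection, and we do not know whether a computationally efficient procedure attains the same risk.

\appendix
\begin{center}
{\LARGE\bf Technical proofs}
\end{center}

We write $H$ for entropy and $I$ for mutual information, both in nats.

\section{Preliminaries}

\begin{lemma}[Reverse hypercontractivity \cite{borell,mossel}]\label{lem:rhc}
Let $z',z''$ be independent $\cN(0,I_n)$ vectors. For $\delta\in(0,1)$, put $\rho=1-\delta$ and $z=\rho z'+\sqrt{1-\rho^2}\,z''$. For measurable $f,g:\R^n\to[0,1]$,
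\[
\E f(z)g(z')\ge\big(\E f(z)^\delta\;\E g(z')^\delta\big)^{1/\delta}\ge\big(\E f(z)\,\E g(z')\big)^{1/\delta}.
\]
\end{lemma}

\begin{lemma}[Smallest eigenvalue \cite{mourtada,rudelson}]\label{lem:eig}
There are constants $C,c>0$ depending only on $B$ with the following property. If $A$ is an $m\times s$ matrix with i.i.d.\ entries of law $Q\in\cQ_B$ and $m\ge Cs$, then
\[
\PP\big(\lambda_{\min}(A^TA/m)\le t\big)\le(Ct)^{cm}\qquad\text{for all }t\in(0,1).
\]
\end{lemma}

Indeed, by Theorem 1.2 of \cite{rudelson}, the inner product of a row with any unit vector has a density bounded by $\sqrt2B$. This gives the small-ball assumption of Theorem 4 in \cite{mourtada}, whose conclusion is the displayed bound.

\begin{lemma}[Pilot]\label{lem:pilot}
For fixed $B$ and $\eta$, $\E\|\bM-\beta\|_2^4=O(r_n^2)$ uniformly over $\beta\in\Theta_k$ and $Q\in\cQ_B$.
\end{lemma}

\begin{proof}
We adapt the proof of Proposition 1 in \cite{guo}. Restrict $X$ and $z$ to $\cB_1$. Let $P_S$ be the projection onto the column span of $X_S$, and put
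\[
V=\min_{|S|=2k}\lambda_{\min}(X_S^TX_S/m),\qquad Z=\max_{|S|=2k}\|P_Sz\|_2^2.
\]
The inequality $\|y-X\bM\|_2\le\|z\|_2$ gives $\|X(\bM-\beta)\|_2^2\le4Z$, so $\|\bM-\beta\|_2^2\le4Z/(mV)$. Since $\E[e^{Z/4}\mid X]\le\binom p{2k}2^k$, we have $\E[Z^2\mid X]=O(k^2L^2)$. Since $\log\binom p{2k}=o(m)$, Lemma \ref{lem:eig} and a union bound give $\PP(V\le t)\le(2Ct)^{cm}$ for large $n$. Thus $\E V^{-2}=O(1)$, and the claim follows.
\end{proof}

\section{Proofs of Propositions \ref{prop:lower} and \ref{prop:upper}}

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

The main step is the following lemma. It is a column-by-column analogue, for arbitrary matrices, of the ``nothing'' half of the Gaussian all-or-nothing transition in \cite{rxz}. Amplifying a small success probability before applying Fano's inequality is the blowing-up method of \cite{ahlswede}, and the use of reverse hypercontractivity for this purpose is due to \cite{liu}. We combine it with a thinning of the signal.

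\begin{lemma}\label{lem:nothing}
Assume \eqref{regime}, and fix $\eps\in(0,1)$ and $C_0\ge1$. Let $G\subseteq[p]$ with $|G|\ge\eps p$, and let $a_j\in\R^n$, $j\in G$, be deterministic. Call $j$ weak if
\begin{equation}\label{weak}
\sum_{i=1}^n\min(a_{ij}^2/2,\ell)\le(1-\eps)L\qquad\text{and}\qquad\|a_j\|_2^2\le C_0L.
\end{equation}
Let $j_1,\dots,j_k$ be i.i.d.\ uniform on $G$, and let $y=\sum_{s\le k}a_{j_s}+z$ with an independent $z\sim\cN(0,I_n)$. Then, uniformly over $G$, the vectors $a_j$, and all measurable lists $\cL(y)\subseteq G$ of size at most $C_0k$,
\[
\PP\big(j_1\text{ is weak and }j_1\in\cL(y)\big)\to0.
\]
\end{lemma}

\begin{proof}
Suppose that the probability is at least $2\zeta>0$ along a subsequence. Let $J$ be the set of weak $j$ with $\PP(j\in\cL(y)\mid j_1=j)\ge\zeta$. Then $\theta:=|J|/|G|\ge\zeta$. Fix the constants
\[
\delta=\eps/5,\qquad\rho=1-\delta,\qquad N=\lceil1/(\delta\zeta^2)\rceil,\qquad c=(\delta\zeta/2)^{1/\delta},
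\]
and let $h=\lceil k/N\rceil$. Write $z=\rho z'+\sqrt{1-\rho^2}\,z''$ as in Lemma \ref{lem:rhc}, and decompose $y=y'+y''$, where
\[
y'=\sum_{s\le h}a_{j_s}+\rho z',\qquad y''=\sum_{s>h}a_{j_s}+\sqrt{1-\rho^2}\,z''.
\]

\emph{Step 1: a reliable list from $y'$.} For $v\in\R^n$, let $\phi_j(v)=\PP(j\in\cL(v+y''))$ and $\cL'(v)=\{j:\phi_j(v)\ge c\}$. Since $\sum_j\phi_j(v)\le C_0k$, we have $|\cL'(v)|\le C_0k/c$. We claim that
\begin{equation}\label{boost}
\PP\big(j\notin\cL'(y')\mid j_1=j\big)\le2\delta\qquad\text{for every }j\in J.
\end{equation}
Condition on $j_1=j$ and let $F=\one\{j\in\cL(y)\}$, so that $\E F\ge\zeta$. Since $N(h-1)\le k-1$, the variables $j_2,\dots,j_k$ contain $N$ disjoint blocks of size $h-1$. The conditional expectations of $F$ given these blocks are independent, and each has the law of $F_1=\E[F\mid j_2,\dots,j_h]$. Bessel's inequality gives $N\Var F_1\le\Var F\le1/4$. By Chebyshev's inequality,
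\[
\PP(F_1<\zeta/2)\le\frac1{N\zeta^2}\le\delta.
\]
Now fix values of $j_2,\dots,j_h$ for which $F_1\ge\zeta/2$, and let $f(z)$ be the average of $F$ over $j_{h+1},\dots,j_k$. Then $\E f(z)\ge\zeta/2$ and $\phi_j(y')=\E[f(z)\mid z']$. Let $D$ be the set of $z'$ for which $\phi_j(y')<c$. By Lemma \ref{lem:rhc},
\[
c\ge\E f(z)\one\{z'\in D\}\ge\big(\PP(z'\in D)\,\zeta/2\big)^{1/\delta}.
\]
Hence $\PP(z'\in D)\le\delta$, which proves \eqref{boost}.

\emph{Step 2: a lower bound on the information.} Let $\mathbf j=(j_1,\dots,j_h)$. Define $\Xi=(\Xi_1,\dots,\Xi_h)$ by $\Xi_s=j_s$ if $j_s\notin J$, and $\Xi_s=0$ if $j_s\in J$. Then $H(\mathbf j\mid\Xi)=h\theta\log|J|$. For large $n$ we have $|J|\ge\zeta\eps p\ge C_0k/c$. By subadditivity, exchangeability, and Fano's inequality for lists together with \eqref{boost},
\[
H(\mathbf j\mid y',\Xi)\le hH(j_1\mid y',\Xi_1)\le h\theta\big[\log2+(1-2\delta)\log(C_0k/c)+2\delta\log|J|\big].
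\]
Since $\log(|J|/k)=L-O(1)$, it follows that
\begin{equation}\label{infolow}
I(\mathbf j;y'\mid\Xi)\ge(1-2\delta-o(1))\,h\theta L.
\end{equation}

\emph{Step 3: an upper bound on the information.} For $j\in J$, write $a_j=u_j+v_j$, where $u_j$ keeps the entries with $a_{ij}^2>2\ell$ and $v_j$ keeps the others. For $j\notin J$, put $u_j=v_j=0$. By \eqref{weak},
\begin{equation}\label{uv}
\ell\|u_j\|_0+\tfrac12\|v_j\|_2^2\le(1-\eps)L\,\one\{j\in J\},\qquad\|u_j\|_1\le\frac{C_0L}{\sqrt{2\ell}}.
\end{equation}
Let $U=\sum_{s\le h}u_{j_s}$ and $V=\sum_{s\le h}v_{j_s}$. Let $\bar U$ be obtained by rounding each entry of $U$ toward zero to an integer. The vector $Y=U+V+\rho z'$ differs from $y'$ by a function of $\Xi$, and $\bar U$ is a function of $\mathbf j$. Therefore
\begin{equation}\label{split}
I(\mathbf j;y'\mid\Xi)\le H(\bar U)+I(\mathbf j;Y\mid\Xi,\bar U).
\end{equation}
To bound the first term, let $\omega=kL/(n\ell)=e^{-\ell}/\ell$. Define a distribution on $\mathbb Z$ by $q(0)=1-\omega$ and $q(x)=\omega2^{-|x|-1}$ for $x\ne0$. Then
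\begin{align*}
H(\bar U)\le\sum_{i=1}^n\E\log\frac1{q(\bar U_i)}
&\le2n\omega+(\ell+\log\ell)\,\E\|U\|_0+2\,\E\|U\|_1\\
&\le h\ell\,\E\|u_{j_1}\|_0+o(hL).
\end{align*}
The last step uses \eqref{uv}, $k\le Nh$ and $\ell\to\infty$.

The second term in \eqref{split} is at most the expected Kullback--Leibler divergence of $\cN(U+V,\rho^2I_n)$ from $\cN(\bar U+\E V,\rho^2I_n)$. We have
\[
\E\|V-\E V\|_2^2\le h\,\E\|v_{j_1}\|_2^2\le2hL,\qquad\E\|U-\bar U\|_2^2\le\E\|U\|_0\le hL/\ell.
\]
By the Cauchy--Schwarz inequality,
\[
I(\mathbf j;Y\mid\Xi,\bar U)\le\frac{\E\|V-\E V+U-\bar U\|_2^2}{2\rho^2}\le\frac{h\,\E\|v_{j_1}\|_2^2}{2\rho^2}+o(hL).
\]
Adding the two bounds and using \eqref{uv} gives
\[
I(\mathbf j;y'\mid\Xi)\le\rho^{-2}(1-\eps)h\theta L+o(hL).
\]
Since $\theta\ge\zeta$, comparison with \eqref{infolow} yields $(1-2\delta)(1-\delta)^2\le1-\eps=1-5\delta$. The left side is at least $1-4\delta$, which is a contradiction.
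\end{proof}

We now prove the proposition. Let $\mu_j=\sqrt{2L/(nt_j)}$. Draw $j_1,\dots,j_k$ i.i.d.\ uniformly from $G$, independently of $(X,z)$, and set $\beta=\sum_{s\le k}\mu_{j_s}e_{j_s}\in\Theta_k$. Fix $\delta\in(0,1)$ and $C_0\ge1+(\delta\eps)^{-2}$.

Given any estimator $\hat\beta$, let $\cL=\{j\in G:|\hat\beta_j|>\delta\mu_j\}$ if this set has at most $C_0k$ elements, and let $\cL=\emptyset$ otherwise. In both cases,
\begin{equation}\label{loss}
\|\hat\beta-\beta\|_2^2\ge(1-\delta)^2\sum_{s\le k}\mu_{j_s}^2\one\{j_s\notin\cL\}.
\end{equation}
In the first case, an index $j\notin\cL$ that is drawn $x\ge1$ times contributes at least $(x-\delta)^2\mu_j^2\ge(1-\delta)^2x\mu_j^2$ to the loss. In the second case, the zero coordinates of $\beta$ contribute at least $(C_0-1)k\delta^2\min_j\mu_j^2\ge k\max_j\mu_j^2$.

Apply Lemma \ref{lem:nothing} conditionally on $X$, with $a_j=\mu_jX_j$. The first condition in \eqref{weak} is exactly $\Lambda(X_j,t_j)\le1-\eps$. By Markov's inequality, the second fails with probability at most $4/(\eps C_0)$. Taking expectations in \eqref{loss}, we obtain
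\[
\frac{\E\|\hat\beta-\beta\|_2^2}{(1-\delta)^2r_n}\ge\frac1{|G|}\sum_{j\in G}\frac{\PP(\Lambda(X_j,t_j)\le1-\eps)}{t_j}-\frac4{\eps^2C_0}-o(1),
\]
uniformly over estimators. The maximum risk is at least this average risk. Letting $C_0\to\infty$ and then $\delta\downarrow0$ finishes the proof. \qed

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}

In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on $B$ and $\eta$, but are uniform in $\beta$ and $Q$. Let $\Delta=\beta-\bM$ and $\mathcal A=\{\|\Delta\|_2^2\le e^{-(1-\eta/2)\ell}\}$. By Lemma \ref{lem:pilot},
\begin{equation}\label{pilotbounds}
\E\|\Delta\|_2^2=O(r_n),\qquad\E\|\Delta\|_2^2\one_{\mathcal A^c}\le e^{(1-\eta/2)\ell}\,\E\|\Delta\|_2^4=o(r_n).
\end{equation}
We first analyze the statistic \eqref{stat}.

\begin{lemma}\label{lem:screen}
Condition on the batch $\cB_1$, and let $b=\pm b_t$ with $t\in\mathcal T$. The following hold uniformly on $\mathcal A$.
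\begin{itemize}
\item[(i)] If $\Delta_j=0$, then $\E e^{T_j(b)}\le e^{o(L)}$.
\item[(ii)] If $\Delta_j/b\ge1$, then $\PP\big(T_j(b)\le(1+\eta)L\big)\le\PP\big(\Lambda((X_j)_{\cB_2},t)\le1+4\eta\big)+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
The summands in \eqref{stat} are i.i.d. Fix $i\in\cB_2$ and write $a=bX_{ij}$. Since $\E a=0$ and $\E a^2=b^2$,
\begin{equation}\label{bias}
|\E\psi(a)|=|\E(\psi(a)-a)|\le b^2/\tau.
\end{equation}
Also, $nb^2=O(L)$ and $\tau\to\infty$.

(i) Define $\Psi(r)=\E\exp\big(\psi(a)\psi(r)-\psi(a)^2/2\big)$ for $r\in\R$. If $|s|\le\tau$, the second derivative of $u\mapsto e^{us-u^2/2}$ is at most $4\tau^2e^{\tau^2/2}$ in absolute value on $[-\tau,\tau]$. Taylor's formula at $u=0$ and \eqref{bias} give
\[
\sup_r|\Psi(r)-1|\le3b^2\tau^2e^{\tau^2/2}=:\Upsilon.
\]
Let $f(w)=\E\Psi(z_i+w)$. For every $u$, symmetry gives
\[
\E e^{u\psi(z_i)}=\E\cosh(u\psi(z_i))\le\E\cosh(uz_i)=e^{u^2/2},
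\]
so $f(0)\le1$. Moreover, $f''(w)=\E[(z_i^2-1)(\Psi(z_i+w)-1)]$, so $|f''|\le2\Upsilon$.

Because $\Delta_j=0$, the residual $\tilde y_i=z_i+x_i^T\Delta$ is independent of $a$. The variable $x_i^T\Delta$ has mean zero and variance $\|\Delta\|_2^2$. A second use of Taylor's formula gives
\[
\E\Psi(\tilde y_i)=\E f(x_i^T\Delta)\le1+\Upsilon\|\Delta\|_2^2.
\]
On $\mathcal A$, it follows that $\log\E e^{T_j(b)}\le n\Upsilon\|\Delta\|_2^2\le6nb^2\ell e^{-\eta\ell/2}=o(L)$.

(ii) Write $\tilde y_i=\Delta_jX_{ij}+w$. The variable $w$ is independent of $a$, with $\E w=0$ and $\E w^2\le2$. Since $\psi$ is odd and nondecreasing and $\Delta_j/b\ge1$, we have $\psi(a)\psi(\tilde y_i)\ge\psi(a)\psi(a+w)$. Put $D_i=\psi(a)\big(\psi(a+w)-\psi(a)\big)$. Then
\begin{equation}\label{Tlower}
T_j(b)\ge\sum_{i\in\cB_2}\Big(\tfrac12\psi(bX_{ij})^2+D_i\Big)\ge(1-\eta)L\,\Lambda((X_j)_{\cB_2},t)+\sum_{i\in\cB_2}D_i.
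\end{equation}
As $|D_i|\le|aw|$, the last sum has variance at most $2nb^2=O(L)$.

To bound its mean, let $g(x)=\E\psi(x+w)$. Then $|g(0)|\le\sqrt2$ and
\[
g(x)-g(0)=\int_0^x\PP(|u+w|<\tau)\,du.
\]
For $|u|\le(1-\tau^{-1/2})\tau$, the integrand is at least $1-2/\tau$ by Chebyshev's inequality. Hence
\[
\psi(x)\big(g(x)-g(0)\big)\ge(1-\tau^{-1/2})(1-2/\tau)\,\psi(x)^2\qquad\text{for all }x.
\]
Together with \eqref{bias}, this gives $\E D_i=\E\psi(a)g(a)-\E\psi(a)^2\ge-o(b^2)$. Therefore $\sum_iD_i\ge-\eta L$ with probability $1-o(1)$. The claim follows from \eqref{Tlower}, since $(1+2\eta)/(1-\eta)\le1+4\eta$ for $\eta\le1/4$.
\end{proof}

We next bound $\|\beta_{\hat S^c}\|_2^2$. Since $\hat S\supseteq\supp(\bM)$, it never exceeds $\|\Delta\|_2^2$. Condition on $\cB_1$ and suppose that $\mathcal A$ holds.

By Lemma \ref{lem:screen}(i) and Markov's inequality, the expected number of flagged indices outside $\supp(\beta)\cup\supp(\bM)$ is at most $2|\mathcal T|\,p\,e^{-(1+\eta)L+o(L)}=o(k)$. The size limit $3k$ is thus exceeded with probability $o(1)$, and
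\begin{equation}\label{missed}
\E\big[\|\beta_{\hat S^c}\|_2^2\mid\cB_1\big]\le o(1)\|\Delta\|_2^2+\sum_{j:\ \beta_j\ne0=\bM_j}\beta_j^2\,\pi_j,
\end{equation}
where $\pi_j$ is the conditional probability that $j$ is not flagged. Every index in the sum has $\Delta_j=\beta_j$. Write $\beta_j^2=2L/(ns_j)$. There are three cases, and in the last two we give $b$ the sign of $\beta_j$.
\begin{itemize}
\item If $s_j\ge2$, then $\beta_j^2\pi_j\le(2L/n)K_n(Q)$, because $K_n(Q)\ge1/2$.
\item If $s_j\le t_0$, then Lemma \ref{lem:screen}(ii) with $t=t_0$ and Lemma \ref{lem:reg}(i) give $\pi_j=o(1)$. These indices contribute $o(1)\|\Delta\|_2^2$ in total.
\item If $t_0<s_j<2$, choose $t\in\mathcal T\cap[s_j,(1+\eta)s_j]$. The rows outside $\cB_2$ contribute at most $2\eta/t_0$ to $\E\Lambda(X_j,t)$. For a vector $v$ of $n$ i.i.d.\ entries with law $Q$, Lemma \ref{lem:screen}(ii) and Markov's inequality therefore give
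\[
\pi_j\le\PP\big(\Lambda(v,t)\le1+5\sqrt\eta\big)+2\sqrt\eta/t_0+o(1).
\]
For small $\eta$, define $t'>t$ by $1/t'=1/t-5\sqrt\eta/d_0$. By Lemma \ref{lem:reg}(ii), the probability on the right is at most $\PP(\Lambda(v,t')\le1)+o(1)\le K_n(Q)t'+o(1)$. Now $t'/s_j-1$ is at most $\sqrt\eta$ times a constant depending only on $B$, and $K_n(Q)\le1/t_0$. Hence
\[
\beta_j^2\pi_j\le\frac{2L}{n}\big(K_n(Q)+C_B\sqrt\eta+o(1)\big).
\]
\end{itemize}
The sum in \eqref{missed} has at most $k$ terms. Using \eqref{pilotbounds}, we conclude that
\begin{equation}\label{missedfinal}
\E\|\beta_{\hat S^c}\|_2^2\le\big(K_n(Q)+C_B\sqrt\eta+o(1)\big)r_n.
\end{equation}

Finally, condition on the first two batches and restrict $X$ and $z$ to $\cB_3$. The vector $X_{\hat S^c}\beta_{\hat S^c}+z$ is independent of $X_{\hat S}$, with mean zero and covariance $(1+\|\beta_{\hat S^c}\|_2^2)I_m$. The conditional risk of $\hat\beta$ is therefore
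\[
\|\beta_{\hat S^c}\|_2^2+\big(1+\|\beta_{\hat S^c}\|_2^2\big)\,\E\tr\big((X_{\hat S}^TX_{\hat S})^{-1}\big).
\]
Since $|\hat S|\le3k$, Lemma \ref{lem:eig} bounds the expected trace by $O(k/n)=o(r_n)$. Combining this with \eqref{missedfinal} proves the proposition. \qed

\section{Proof of Theorem \ref{thm:kappa}}\label{app:kappa}

Write $W=d+\sum_{u\in\Pi}u$, so that $\E W=M(d,\nu)$.

\emph{Proof of (i).} The variable $\Lambda_\alpha(t)$ is nondecreasing in $\alpha$, so $\kappa$ is nonincreasing. Also $K_0(d,\nu)=1/d$, which gives $\kappa(0)=1$. If $\alpha\ge1$ and $\Lambda_\alpha(t)\le1$, then no term is capped, because $d>0$. Thus
\begin{equation}\label{uncapped}
K_\alpha(d,\nu)=\sup_{t>0}\frac{\PP(W\le t)}{t}\qquad\text{for all }\alpha\ge1.
\end{equation}

\emph{Proof of (ii).} Let $s=\sqrt{\alpha\log(1/\alpha)}$. Suppose that $M(d,\nu)=1$, and take $t=1/(1-s)$. Then $\Lambda_\alpha(t)$ has mean at most $1-s$, jumps at most $\alpha$, and variance at most $\alpha(1-s)$. Bernstein's inequality for Poisson sums gives
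\[
\PP(\Lambda_\alpha(t)>1)\le\exp\Big(-\frac{s^2}{2\alpha(1-s+s/3)}\Big)\le\sqrt\alpha.
\]
Hence $\kappa(\alpha)\ge(1-s)(1-\sqrt\alpha)=1-(1+o(1))s$.

For the reverse bound, fix $\eps\in(0,1/4)$ and take $d=\eps$ and $\nu=\alpha^{-1}\delta_{(1-\eps)\alpha}$. Then $W=1+(1-\eps)(\alpha N-1)$ with $N\sim\mathrm{Poisson}(1/\alpha)$, and $\Lambda_\alpha(t)=W/t$ for $t\ge1-\eps$. Let $t_1=1+(1-\eps)^2s$. As $\alpha\downarrow0$, we bound the ratio $\PP(\Lambda_\alpha(t)\le1)/t$ on four ranges.
\begin{itemize}
\item It vanishes for $t<\eps$. On $[\eps,1-\eps]$ it is at most $\PP(W\le1-\eps)/\eps\le\alpha/\eps^3$.
\item On $[1-\eps,1]$ it is at most $\PP(W\le1)/(1-\eps)\le2/3+o(1)$, by the central limit theorem.
\item On $[1,t_1]$ it is at most $1-\PP(W>t_1)$. Moderate deviations for the Poisson law give $\PP(W>t_1)=\alpha^{(1-\eps)^2/2+o(1)}$, which exceeds $s$ for small $\alpha$.
\item For $t\ge t_1$ it is at most $1/t_1$.
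\end{itemize}
Thus $\kappa(\alpha)\le1-((1-\eps)^2+o(1))s$. Let $\eps\downarrow0$.

\emph{Proof of (iii).} For the lower bound, normalize so that $K_1(d,\nu)=1$, and write $M=M(d,\nu)$. By \eqref{uncapped}, we can couple $W$ with a variable $U$, uniform on $[0,1]$, so that $W\ge U$. Since $\E e^{2\pi\mathrm iU}=0$ and $1-\cos x\le3x/4$ for $x\ge0$,
\[
2\pi\big(M-\tfrac12\big)\ge\big|\E e^{2\pi\mathrm iW}\big|=\exp\Big(-\int(1-\cos2\pi u)\,\nu(du)\Big)\ge e^{-3\pi M/2}.
\]
If $M\le0.51$, the left side is below $0.07$ and the right side is above $0.09$. Hence $\kappa(1)\ge0.51$.

For the upper bound, let $Z$ be the sum of the points of a Poisson process with intensity $\theta\,du/u$ on $(0,1)$. It has mean $\theta$ and the generalized Dickman distribution. Its distribution function $F$ satisfies \cite[Chapter 4]{arratia}
\begin{equation}\label{dickman}
F(t)=\frac{e^{-\gamma\theta}t^\theta}{\Gamma(\theta+1)}\quad(0\le t\le1),\qquad tF'(t)=\theta\big(F(t)-F(t-1)\big)\quad(t>0).
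\end{equation}
Take $d=\eps$ and delete the points below $\eps^3$, so that the intensity becomes finite. The deleted points sum to more than $\eps$ with probability at most $\theta\eps^2$. Thus $W\ge\eps$, $\E W\le\theta+\eps$ and $\PP(W\le t)\le F(t)+\theta\eps^2$. Letting $\eps\downarrow0$ gives
\[
\kappa(1)\le\sup_{t>0}\frac{\theta F(t)}{t}.
\]
Now take $\theta=1+\delta$ with $\delta>0$ small. For $t\ge2$, the ratio is at most $\theta/2<e^{-\gamma}$. For $1\le t\le2$, solving \eqref{dickman} and substituting $v=1-1/u$ gives
\begin{align*}
\frac{\theta F(t)}t&=\frac{e^{-\gamma\theta}}{\Gamma(\theta)}\,t^\delta\Big(1-\theta\int_1^t(1-1/u)^\theta\frac{du}u\Big)\\
&\le\frac{e^{-\gamma\theta}}{\Gamma(\theta)}\exp\Big(\int_0^1(\delta-\theta v^\theta)_+\frac{dv}{1-v}\Big).
\end{align*}
The last bound also holds for $t\le1$. As $\delta\downarrow0$, the integral equals $(1/2+o(1))\delta^2$, and $\log\Gamma(1+\delta)=-\gamma\delta+\pi^2\delta^2/12+O(\delta^3)$. The bound therefore equals
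\[
\exp\big(-\gamma-(\pi^2/12-1/2+o(1))\delta^2\big),
\]
which is smaller than $e^{-\gamma}$ for small $\delta$. \qed

\end{document}
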